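# Exact High-SNR Limits of Semi-Blind Cascaded Channel Estimation for RIS-Aided Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconfigurable intelligent surface (RIS) turns uplink channel estimation into a trilinear matrix factorization problem. He, Liu, Yuan, Zhang and Liang predicted its large-system minimum mean square errors (MMSEs) by the replica method. We determine these errors rigorously at high signal-to-noise ratio (SNR). The numbers of antennas $M$, RIS elements $N$, users $K$ and symbols $T$ grow proportionally, and each element is on with probability $\rho$. The data are QPSK, the channel entries are i.i.d., smooth and sub-Gaussian, and the number of pilots grows faster than $\log K$. Suppose that the limiting ratios satisfy $M>N+K$ and $T>\max\{N+2K,K/\rho,K/(1-\rho)\}$. For small noise variance $\sigma^2$, the three channel MMSEs, with the diagonal ambiguity removed, equal $\sigma^2$ times explicit rational expressions, up to relative error $O(\sigma^{2/3})$. If the inequality for $T$ is strictly reversed, there is an error floor. It follows that the replica prediction is false for Rayleigh fading in the first range, when $N\ge K$ and the noise is small. We do not obtain a formula at arbitrary SNR, and our estimator is not computationally efficient.

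## I. Introduction

### A. Motivation

A passive RIS cannot process pilots. The base station (BS) must therefore infer the user–RIS, RIS–BS and direct channels from their combined effect. He et al. [1] proposed estimating these channels together with the payload data, and designed a message-passing algorithm, Tri-AMP, for this task.

Their main theoretical result, [1, Proposition 1], describes the limiting MMSEs by scalar fixed-point equations. It rests on unproved replica assumptions, and their simulations show a gap from it for the direct channel. This leaves open what the true limits are, how long a block must be, and how many pilots are needed.

### B. Contributions

We work in the proportional limit of [1], with QPSK data and i.i.d. smooth sub-Gaussian channels. The dimensions tend to infinity before the noise tends to zero. Inequalities between dimensions refer to their limiting ratios.

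1. **Exact errors.** For $M>N+K$ and $T>T_*=\max\{N+2K,K/\rho,K/(1-\rho)\}$, we prove matching upper and lower bounds on the leading small-noise term of each channel MMSE (Theorem 1). Any number $T_p$ of pilots with $T_p/\log K\to\infty$ gives the same leading terms as full knowledge of the data. The analysis in [1] takes $T_p$ proportional to $K$.

2. **A sharp threshold.** For $T<T_*$, the user–RIS channel has an error floor, even with known data and no noise (Theorem 2). Thus $T_*$ is the exact threshold when $M>N+K$.

3. **Failure of the replica formula.** For Rayleigh fading in the range of item 1, with $N\ge K$ and small noise, [1, Proposition 1] is false whether or not the diagonal ambiguity is removed (Corollary 1).

The formula in [1] was asserted at every SNR and for general priors. Our replacement is proved only under the restrictions above.

### C. Related Work

The calculation in [1] follows the bilinear replica analyses [2], [3]. Maillard et al. [4] argued by a high-temperature expansion that the approximation in [2] is not exact at extensive rank; see also [5]. We know of no earlier rigorous large-system MMSE formula for the RIS model.

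Wang, Liu and Cui [6] showed that $N+2K-1$ designed pilots suffice for noiseless recovery when $M\ge N$. This matches the first term of $T_*$. Finite-dimensional Cramér–Rao bounds for RIS models appear in [7], [8], and large-system bounds for semi-blind MIMO without a RIS appear in [9]. Such bounds alone do not determine the Bayes risk when the number of parameters grows at fixed noise.

Our order of limits is that of the noise-sensitivity analysis of Wu and Verdú [10]. Identifying discrete signals from their span goes back to Odlyzko [11]; see [12] for blind MIMO decoding. The proofs use the compressible/incompressible decomposition [13], the van Trees argument [14], leave-one-out analysis [15] and Lindeberg replacement [16].

### D. Organization and Notation

Sections II and III set up the problem, and Section IV defines the estimator. Section V states the results, Section VI compares them with published simulations, and Section VII concludes. The appendices prove the theorems.

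We write $^*$ for the conjugate transpose, $^+$ for the pseudo-inverse, and $\odot$ for the entrywise product. The operator or Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the least singular value is $s_{\min}$. Also $\jmath=\sqrt{-1}$ and $\bar\rho=1-\rho$. Positive constants $c,L$ may change between lines and never depend on $K$ or $\sigma$. Statements concern large $K$, and "w.h.p." means with probability tending to one.

## II. System Model

The BS receives
$$Y=G\big(S\odot(FX)\big)+HX+W. \tag{1}$$
Here $G\in\mathbb C^{M\times N}$, $F\in\mathbb C^{N\times K}$ and $H\in\mathbb C^{M\times K}$ are the RIS–BS, user–RIS and direct channels. The on–off pattern is $S\in\{0,1\}^{N\times T}$, and the transmitted signal is $X\in\mathbb C^{K\times T}$.

**Assumption 1.** The matrices $G,F,H,S,X,W$ are independent and have i.i.d. entries.

- The entries of $S$ are Bernoulli$(\rho)$, with $0<\rho<1$.
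- The entries of $X$ are uniform on $\mathcal Q=\{\pm1\pm\jmath\}/\sqrt2$, and those of $W$ are $\mathcal{CN}(0,\sigma^2)$.
- The entries of $G,F,H$ are distributed as $\sqrt{q_g}\,\zeta$, $\sqrt{q_f}\,\zeta$, $\sqrt{q_h}\,\zeta$. The real and imaginary parts of $\zeta$ are i.i.d., centered and sub-Gaussian, with variance $1/2$. Their density is absolutely continuous with finite Fisher information, and hence bounded.

**Assumption 2.** As $K\to\infty$, the ratios $M/K,N/K,T/K$ tend to positive limits $\mu,\nu,\tau$. The numbers $Kq_g,Kq_f,Kq_h$ are fixed and positive.

## III. Problem Formulation

### A. Semi-Blind Scheme

The receiver knows $Y$, $S$ and the first $T_p$ columns of $X$. The other $T_d=T-T_p$ columns form the data matrix $X_d$.

### B. Bayesian MMSE Estimation

Model (1) is unchanged by $(G,F)\mapsto(G\Delta,\Delta^{-1}F)$ for invertible diagonal $\Delta$. As in the simulations of [1], we do not count this ambiguity as an error. With infima over possibly randomized estimators and minima over diagonal matrices, define
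$$\mathrm{MSE}_G=\inf\frac{\mathbb E\min_\Delta\|G-\hat G\Delta\|_F^2}{MN},\qquad \mathrm{MSE}_F=\inf\frac{\mathbb E\min_\Delta\|F-\Delta\hat F\|_F^2}{NK},$$
$$\mathrm{MSE}_H=\inf\frac{\mathbb E\|H-\hat H\|_F^2}{MK},\qquad \mathrm{MSE}_X=\inf\frac{\mathbb E\|X_d-\hat X_d\|_F^2}{KT_d}.$$

## IV. Semi-Blind Channel Estimation via Constrained Least Squares

This section and the appendices use normalized units. Rescaling the channels and $Y$ reduces the problem to $q_g=q_f=1/K$, with $\sigma^2$ replaced by $\sigma^2/(K^2q_gq_f)$. We then divide $X,W,Y$ by $\sqrt K$ and put $\mathcal Q_K=\mathcal Q/\sqrt K$. Define
$$\theta=(G,F,H),\quad C=S\odot(FX),\quad A=[G,H],\quad B=\begin{bmatrix}C\\X\end{bmatrix},\quad \Phi(\theta,X)=AB.$$
Let $f_n,x_k$ be the rows of $F,X$, and let $g_n$ be the columns of $G$. Let $D_n$ be the diagonal matrix formed from row $n$ of $S$. Row $n$ of $C$ is then $f_nXD_n$.

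For constants $c_0,L_0$ fixed in Appendix A, let $\Theta$ be the set of $(\theta',X')$ with $X'\in\mathcal Q_K^{K\times T}$ and
$$\|A'\|,\|F'\|\le2L_0,\qquad s_{\min}(A'),s_{\min}(X')\ge c_0/2,\qquad \tfrac12\le\|f'_n\|\le2 .$$
A *relabeling* is a permutation matrix whose nonzero entries are replaced by powers of $\jmath$. The estimator has two steps.

1. Find $(\hat\theta,\hat X)\in\Theta$ minimizing $\|Y-\Phi(\hat\theta,\hat X)\|_F$, without using the pilots. To make tie-breaking symmetric, apply a uniformly random column permutation to $(Y,S)$ first and undo it afterwards.
2. Choose a relabeling $\hat\Pi$ maximizing the number of rows of $\hat\Pi\hat X$ that disagree with their pilots in at most $T_p/4$ positions. Output $(\hat G,\hat F\hat\Pi^*,\hat H\hat\Pi^*,\hat\Pi\hat X)$.

## V. Asymptotic Performance Analysis

### A. Preliminaries

Put $\tau_*=\max\{\nu+2,\,1/\rho,\,1/\bar\rho\}$. For $\mu>\nu+1$ and $\tau>\tau_*$, define
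$$\alpha=\tau-\nu-1,\qquad p=\mu-\frac\nu\alpha,\qquad \kappa=\frac{\nu}{p(\alpha-1)},\qquad h=\frac{\bar\rho+\nu\rho}{\bar\rho\,\alpha},$$
and
$$c_G=\frac{1+\kappa}{\rho\bar\rho\,\alpha},\qquad c_F=\frac{\kappa}{\nu}\,\frac{(\tau-2)^2}{(\rho\tau-1)(\bar\rho\tau-1)},\qquad c_H=(1+\kappa)h+\kappa\,\frac{\rho\tau-1}{\bar\rho\tau-1}. \tag{2}$$
In the original units, the scaled errors are
$$e_G=\frac{K^2q_f\,\mathrm{MSE}_G}{\sigma^2},\qquad e_F=\frac{K^2q_g\,\mathrm{MSE}_F}{\sigma^2},\qquad e_H=\frac{K\,\mathrm{MSE}_H}{\sigma^2}.$$

### B. Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\mu>\nu+1$ and $\tau>\tau_*$. Suppose that $T_p/\log K\to\infty$ and $\limsup T_p/T<1$. There are $\sigma_0,L>0$ such that, for $0<\sigma\le\sigma_0$ and $j\in\{G,F,H\}$,*
$$c_j-L\sigma^{2/3}\le\liminf_{K\to\infty}e_j\le\limsup_{K\to\infty}e_j\le c_j+L\sigma,\qquad \limsup_{K\to\infty}\mathrm{MSE}_X\le L\sigma^4 .$$
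*The estimator of Section IV attains all four upper bounds. The lower bounds hold even if $X$ is known.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\tau<\tau_*$ and any $\mu>0$. There is $c>0$ such that $\liminf_K\mathrm{MSE}_F/q_f\ge c$ for every $\sigma\ge0$, even if $X$ is known.*

The proofs are in Appendices C and D. The term $\nu\rho$ in $h$ has a simple origin. Averaging $C$ over $S$ gives $\rho FX$, so errors in $G$ leak into the estimate of $H$.

### C. Case Study: Rayleigh Fading Channels and QPSK Signals

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 hold with $\zeta\sim\mathcal{CN}(0,1)$, $\nu\ge1$, and $T_p/K$ tending to a positive limit. For all sufficiently small $\sigma>0$, [1, Proposition 1] is false. This holds both for the errors defined in [1] and for those of Section III.*

*Proof.* Let $q_c=\rho Kq_f$. The fixed-point equations of [1] give, for $i\in\{g,h\}$,
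$$\mathrm{MSE}_i=\frac{q_i}{1+q_i\tilde m_i},\qquad \tilde m_g=T_pm_{c_p}a_p+T_dm_{c_d}a_d,\qquad \tilde m_h=T_pa_p+T_dm_{x_d}a_d .$$
Here $m_{x_d}=1-\mathrm{MSE}_{x_d}$ and $m_g=q_g-\mathrm{MSE}_g$. For $o\in\{p,d\}$, the parameters satisfy $m_{c_o}\le q_c$ and
$$0\le a_o\le\frac1{N(q_gq_c-m_gm_{c_o})}.$$

Suppose first that the ambiguity is not removed. The symmetry $(G,F)\mapsto(-G,-F)$ makes the posterior mean of $G$ zero. Hence $m_g=0$ and $\tilde m_h\le T/(Nq_gq_c)$. The predicted $\mathrm{MSE}_h/q_h$ is then bounded below independently of $\sigma$, contrary to Theorem 1.

Now remove the ambiguity. The equations imply $\tilde m_g\le q_c\tilde m_h/m_{x_d}$. If they were correct, Theorem 1 would force $m_{x_d}\to1$ and $\tilde m_i\mathrm{MSE}_i\to1$ as $K\to\infty$ and then $\sigma\to0$. This would give $c_H/c_G\le\rho$. But (2) gives $c_H/c_G>\rho(\bar\rho+\nu\rho)\ge\rho$. ∎

## VI. Numerical Results

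Table II of [1] reports Tri-AMP errors for $M=256$, $N=128$, $K=20$, $\rho=0.3$ and $T_p=100$ at an SNR of 40 dB. We evaluate (2) at these ratios, with unit channel variances and $\sigma^2=0.0788$, as given by the SNR formula of [1]. Each entry below lists our leading term followed by the reported value, in dB.

| $T$ | $\mathrm{MSE}_G$ | $\mathrm{MSE}_F$ | $\mathrm{MSE}_H$ |
|---|---|---|---|
| 1000 | −46.52 / −46.28 | −57.42 / −57.46 | −34.32 / −34.29 |
| 2000 | −49.92 / −49.71 | −60.91 / −60.87 | −37.72 / −37.72 |
| 3000 | −51.80 / −51.55 | −62.82 / −62.98 | −39.60 / −39.48 |

All nine pairs agree within 0.3 dB. The replica equations limit the high-SNR ratio $\mathrm{MSE}_H/\mathrm{MSE}_G$ to 7.8 dB here. Formula (2) gives 12.2 dB, and the simulations give about 12.0 dB. These simulations used correlated channels, so the comparison is only illustrative.

## VII. Conclusions

For QPSK data, i.i.d. smooth sub-Gaussian channels and $M>N+K$, we have found the block-length threshold and, above it, the exact leading small-noise MMSEs. Three questions remain open here: a formula at arbitrary SNR, achievability when $M\le N+K$, and an efficient algorithm that provably attains (2).

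## Appendix A. Geometry of the Signal Matrix

We use four standard facts.

**(F1)** Suppose that $Z$ has $O(K)$ rows and columns, and $u^*Zv$ is centered sub-Gaussian with variance proxy $s^2/K$ for all unit $u,v$. Then $\|Z\|\le Ls$ with probability at least $1-e^{-K}$, and each moment of $\|Z\|/s$ is bounded. This is the net argument of [17, §4.4].

**(F2)** A matrix of i.i.d. copies of $\zeta/\sqrt K$, whose dimensions divided by $K$ have distinct positive limits, has $s_{\min}\ge c$ w.h.p. [15, Ch. 5]. A standard complex Gaussian $k\times n$ matrix $\Gamma$ with $n>k$ satisfies $\mathbb E(\Gamma\Gamma^*)^{-1}=I/(n-k)$. In the same proportional regime, each moment of $K\|(\Gamma\Gamma^*)^{-1}\|$ is bounded [18].

**(F3)** If a real random vector has independent coordinates with densities at most $b$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(Lb)^d$ [19, Theorem 1.1].

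**(F4)** Let $Z_i,Z_i'$ be deterministic traceless matrices of bounded norm, and let $U$ be Haar unitary. The expected normalized trace of any fixed-length alternating product of the $Z_i$ and the $UZ_i'U^*$ tends to zero [20].

In this appendix, $e_k$ denotes a standard basis vector.

**Lemma 1.** *Fix $\gamma>0$. Let $X$ be uniform on $\mathcal Q_K^{K\times m}$, with $(1+\gamma)K\le m\le K/\gamma$.*

*(i) With probability at least $1-e^{-cK}$, $s_{\min}(X)\ge c$.*

*(ii) For each $\delta>0$ there is $\epsilon>0$ such that, w.h.p., $\operatorname{dist}(aX,\mathcal Q_K^m)\le\epsilon$ implies $\|a-\jmath^le_k\|\le\delta$ for some $k,l$.*

*Proof.* For (i), let $\mathcal A=\{0\}$ and let $\mathcal S$ be the unit sphere. For (ii), let $\mathcal A=\mathcal Q$ and let $\mathcal S$ consist of the vectors of norm at most $L$ at distance at least $\delta$ from every $\jmath^le_k$. Part (i) justifies this norm restriction. We must bound
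$$\phi(a)=\operatorname{dist}\big(aX,(\mathcal A/\sqrt K)^m\big)$$
below on $\mathcal S$. By (F1), $\phi$ is $L$-Lipschitz outside an exponentially unlikely event.

Let $\xi$ be one coordinate of $\sqrt K\,aX$. There is $\eta>0$ such that $\mathbb P\{\operatorname{dist}(\xi,\mathcal A)\ge\eta\}\ge\eta$, uniformly in $a\in\mathcal S$ and $K$. Otherwise $\operatorname{dist}(\xi,\mathcal A)\to0$ in probability along a sequence, and hence in every moment. In case (i) this contradicts $\mathbb E|\xi|^2=1$. In case (ii) it gives
$$\mathbb E|\xi|^2=\|a\|^2\to1,\qquad \mathbb E|\xi|^4=2\|a\|^4-\sum_k|a_k|^4\to1 .$$
Thus $a=\omega e_k+o(1)$ with $|\omega|=1$. Then $\omega\mathcal Q$ approaches $\mathcal Q$, so $\omega$ approaches a power of $\jmath$, a contradiction.

By Chernoff's bound, a fixed $a$ has $\phi(a)\ge\epsilon_1:=\eta^{3/2}/2$ except with probability $e^{-\eta m/8}$. Call $a$ compressible if it is within $\epsilon_1/(8L)$ of a $\beta K$-sparse vector. For small $\beta$, the compressible points of $\mathcal S$ have an $\epsilon_1/(2L)$-net of size at most $e^{\eta K/16}$. Hence $\phi\ge\epsilon_1/2$ on these points, outside an exponentially unlikely event.

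For any other $a\in\mathcal S$, deleting the $\lfloor\beta K\rfloor$ largest coordinates leaves norm at least $c$ and coordinates of size $O(K^{-1/2})$. Condition on the symbols multiplying the deleted coordinates. The planar central limit theorem gives, uniformly in $a$,
$$\mathbb P\{\operatorname{dist}(\xi,\mathcal A)\le r\}\le Lr^2$$
for each fixed $r>0$ and large $K$.

If $\phi(a)\le2\epsilon$, all but $\gamma K/2$ coordinates of $\sqrt K\,aX$ lie within $\epsilon\sqrt{8/\gamma}$ of $\mathcal A$. This has probability at most $2^m(L\epsilon^2)^{(1+\gamma/2)K}$. A union bound over a net of size $(L/\epsilon)^{2K}$ finishes the proof for small $\epsilon$. ∎

**Lemma 2.** *Fix $X\in\mathcal Q_K^{K\times T}$ with $\|X\|\le L$, and an orthogonal projector $Q$ of rank at least $N+\gamma K$. Let $Q_J$ project onto the vectors in its range that vanish on $J\subset\{1,\dots,T\}$. There is $\beta_0>0$ with the following property. For each $\delta\in(0,1)$ there is $\epsilon>0$ such that, with probability at least $1-e^{-K^{1/4}}$,*
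$$\|(uC-x)Q_J\|\ge\epsilon$$
*for all $\delta\le\|u\|\le1/\delta$, $x\in\mathcal Q_K^T\cup\{0\}$ and $|J|\le\beta_0T$.*

*Proof.* Put $\Sigma_n=D_nX^*XD_n$. Since $X^*X$ has unit diagonal,
$$\bar\Sigma:=\mathbb E\Sigma_n=\rho^2X^*X+\rho\bar\rho I .$$
Changing one entry of $D_n$ changes $\Sigma_n$ by a bounded matrix of rank at most two. McDiarmid's inequality therefore gives, outside an event of probability $e^{-cK^{1/3}}$,
$$\operatorname{tr}(Q\Sigma_n)\ge cK,\qquad \big|\operatorname{tr}[(\Sigma_n-\bar\Sigma)(\Sigma_{n'}-\bar\Sigma)]\big|\le K^{2/3}\quad(n\ne n'). \tag{3}$$
Fix such an $S$. Choose $\beta_0$ so that $\operatorname{rank}Q_J\ge N+\gamma K/2$ and $\operatorname{tr}(Q_J\Sigma_n)\ge cK$. By (F1), $\|C\|\le L$ outside an exponentially unlikely event.

Let $\Sigma(u)=\sum_n|u_n|^2\Sigma_n$. The linear map $F\mapsto uCQ_J$ has the same nonzero squared singular values as the nonzero eigenvalues of $Q_J\Sigma(u)Q_J$. If $r\ge cK$ of these are at least $\lambda$, then (F3) and the volume of a ball give
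$$\mathbb P\{\|(uC-x)Q_J\|\le\epsilon\}\le(L\epsilon^2/\lambda)^r. \tag{4}$$
There are at most $10^T$ pairs $(x,J)$.

The trace bound and $\|\Sigma(u)\|\le L\|u\|^2$ show that (4) always applies with $r=r_1:=\lfloor c_1K\rfloor$ and $\lambda=c_1\|u\|^2$. The $(r_1/2)$-sparse vectors with norm in $[\delta/2,2/\delta]$ have an $\epsilon_1/L$-net of size at most $2^N(L_\delta/\epsilon_1)^{r_1}$. For small $\epsilon_1$, a union bound proves the claim for every $u$ within some fixed $\epsilon'>0$ of such a sparse vector.

For any other $u$, delete its $\lfloor r_1/2\rfloor$ largest coordinates to obtain $u'$. Then $\|u'\|\ge\epsilon'$ and $\max_n|u_n'|^2\le L_\delta/K$. By (3),
$$\big\|\Sigma(u')-\|u'\|^2\bar\Sigma\big\|_F^2=o(K)$$
uniformly in $u$. Since $\Sigma(u)\succeq\Sigma(u')$, (4) applies with $r\ge N+\gamma K/3$ and $\lambda=\rho\bar\rho\epsilon'^2/2$. A union bound over a net of size $(L_\delta/\epsilon)^{2N}$ completes the proof. ∎

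Put $P=I-B^+B$. A subscript $-n$ denotes deletion of the row or column belonging to RIS element $n$.

**Lemma 3.** *The following hold w.h.p., for some $\beta_0>0$.*

*(a) If $\tau>\nu+1$, then $s_{\min}(B)\ge c$, and $\|eP\|\ge c\|e\|$ for every $\beta_0T$-sparse $e$. Moreover, every $x\in\mathcal Q_K^T$ with $\|xP\|\le c$ differs from some $\jmath^lx_k$ in at most $\beta_0T$ positions.*

*(b) If $\tau>\tau_*$, then for every $n$ the matrix formed by stacking $C_{-n}$, $XD_n$ and $X(I-D_n)$ has least singular value at least $c$. Consequently,*
$$\|vXD_nP\|\ge c\operatorname{dist}(v,\mathbb Cf_n)\quad\text{for all }v. \tag{5}$$

*Proof.* We use a triangular estimate. If $\|uC+aX\|\ge\epsilon\|u\|$ for all $u,a$, while $s_{\min}(X)\ge c$ and $\|C\|\le L$, then the stacked matrix has least singular value bounded below.

(a) Apply Lemma 2 with $Q=I-X^+X$ and $x=0$. After decreasing $\beta_0$, Lemma 1(i) holds simultaneously for all deletions of at most $\beta_0T$ columns of $X$. The triangular estimate shows that $B$ has least singular value at least $c$ after every such deletion. For sparse $e$, this gives $\|e-wB\|\ge c\|w\|$. Hence $\|e\|\le L\|e-wB\|$ for every $w$, which proves the second claim.

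Next write $x=uC+aX+xP$, where $\|(u,a)\|\le L$. If $\|xP\|$ is small enough, Lemma 2 makes $\|u\|$ as small as we wish. Lemma 1(ii) then makes $a$ as close as we wish to some $\jmath^le_k$. Thus $\|x-\jmath^lx_k\|$ is small. Each mismatch contributes at least $2/K$ to its square, which proves the last claim.

(b) The matrices $XD_n$ and $X(I-D_n)$ have disjoint column supports, and Lemma 1(i) applies to both. Condition on $X,D_n$, and apply Lemma 2 to $C_{-n}$, with $Q$ projecting off the rows of these two matrices. Its rank is $T-2K$. The triangular estimate and a union bound over $n$ prove the first claim. Finally,
$$vXD_n-uC-aX=-u_{-n}C_{-n}+(v-u_nf_n-a)XD_n-aX(I-D_n),$$
which gives (5). ∎

Under the hypotheses of Theorem 1, let $\mathcal G$ be the event on which Lemma 3 holds and
$$\|A\|,\|F\|,\|B\|\le L_0,\qquad s_{\min}(A),s_{\min}(X)\ge c_0,\qquad \max_n\big|\|f_n\|-1\big|\le K^{-1/4}.$$
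By (F1), (F2) and concentration of the row norms, $\mathbb P(\mathcal G)\to1$ for suitable $c_0,L_0$.

**Lemma 4 (global stability).** *On $\mathcal G$, let $(\theta^\circ,X)\in\Theta$, with $\|C^\circ-C\|$ below a sufficiently small constant. For every $(\theta',X')\in\Theta$ there are a relabeling $\Pi$ and a diagonal $\Delta$, with $\|\Delta^{\pm1}\|\le8$, such that $\theta''=(G'\Delta,\Delta^{-1}F'\Pi^*,H'\Pi^*)$ and $X''=\Pi X'$ satisfy*
$$\|\theta''-\theta^\circ\|_F+\|X''-X\|_F\le L\varepsilon,\qquad \varepsilon:=\|\Phi(\theta',X')-\Phi(\theta^\circ,X)\|_F .$$

*Proof.* Since $\|P^\circ-P\|\le L\|C^\circ-C\|$, the conclusions of Lemma 3 persist for $B^\circ,P^\circ,F^\circ$ with smaller constants. From $B^\circ P^\circ=0$ and the bound on $s_{\min}(A')$, we get $\|B'P^\circ\|_F\le L\varepsilon$.

Call $x'_k$ regular if $\|x'_kP^\circ\|\le c_2$, where $c_2$ is small. By Lemma 3(a), a regular row is within $L\|x'_kP^\circ\|$ of some $\jmath^lx_{k'}$. Two regular rows cannot share $k'$, because $s_{\min}(X')\ge c_0/2$. Extend this assignment to a relabeling $\Pi$. Irregular rows satisfy the same distance bound with a larger $L$, since all row norms are bounded. Thus $\|\Pi X'-X\|_F\le L\varepsilon$, and we may assume $\Pi=I$.

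It follows that $\|(S\odot(F'X))P^\circ\|_F\le L\varepsilon$. By (5),
$$\sum_n\operatorname{dist}(f_n',\mathbb Cf_n^\circ)^2\le L\varepsilon^2.$$
If the $n$th distance is at most $1/4$, let $\Delta_{nn}f_n^\circ$ be the nearest point. Otherwise let $\Delta_{nn}=1$. This gives $\|F''-F^\circ\|_F\le L\varepsilon$, and hence $\|B''-B^\circ\|_F\le L\varepsilon$. The remaining bound follows from
$$(A''-A^\circ)B^\circ=(A''B''-A^\circ B^\circ)-A''(B''-B^\circ).\qquad∎$$

## Appendix B. The Inverse Fisher Information

For $\dot\theta=(\dot G,\dot F,\dot H)$, put $\dot C=S\odot(\dot FX)$ and
$$\mathcal D\dot\theta=[\dot G,\dot H]B+G\dot C,\qquad \mathcal N\dot\theta=(\dot f_nf_n^*)_{n\le N},\qquad \mathcal J=\mathcal D^*\mathcal D+\mathcal N^*\mathcal N .$$
On $\mathcal G$ we have $\mathcal J\succeq cI$. Indeed, $(\mathcal D\dot\theta)P=G\dot CP$, together with (5) and $\mathcal N\dot\theta$, controls $\dot F$. The bound on $s_{\min}(B)$ then controls $\dot G,\dot H$.

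Let $\mathcal K$ be the inverse of the compression of $\mathcal J$ to $\ker\mathcal N$, extended by zero. Then $\mathcal K\preceq\mathcal J^{-1}$. From now on, $\dot\theta=\mathcal K\mathcal D^*W$ denotes the minimizer of $\|W-\mathcal D\dot\theta\|_F$ over $\ker\mathcal N$. Given $\theta,X,S$, it is centered Gaussian with covariance $\sigma^2\mathcal K/K$.

Let $\mathcal E_j$ project onto the block $j\in\{G,F,H\}$, and let $n_j$ be its dimension. This appendix proves
$$n_j^{-1}\,\mathbb E\big[1_{\mathcal G}\operatorname{tr}(\mathcal E_j\mathcal K)\big]\to c_j. \tag{6}$$

### A. Averaging over $G$

**Lemma 5.** *Let $O_n\in\mathbb C^{r\times k}$ be deterministic isometries, with $k/K\to1$ and $r/K\to\alpha>1$. Let $U_n$ be deterministic, with $O(K)$ rows, $k$ columns and bounded norm. Suppose that $\mu>\nu$ and*
$$\Big\|\frac1N\sum_nO_nO_n^*-\frac krI\Big\|_F^2+\Big\|\frac1N\sum_nU_nO_n^*\Big\|_F^2=o(K).$$
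*Put $\mathcal O=[g_1\otimes O_1,\dots,g_N\otimes O_N]$, and define $\mathcal U$ likewise. Then, in probability,*
$$\sum_n\big\|[(\mathcal O^*\mathcal O)^{-1}]_{nn}-p^{-1}I\big\|_F^2=o(K^2),\qquad \|\mathcal U\mathcal O^+\|_F^2=\frac\mu p\sum_n\|U_n\|_F^2+o(K^2).$$

*Proof.* W.h.p. the spectrum of $G^*G$, and hence that of $\mathcal O^*\mathcal O$, lies in $[c,L]$. Let $\Omega$ project onto $(\operatorname{range}\mathcal O)^\perp$, and define $\Omega_n$ likewise with block $n$ deleted. Let $\operatorname{Tr}_1$ be the partial trace over $\mathbb C^M$, and set $\mathcal P=K^{-1}\operatorname{Tr}_1\Omega$. Then
$$\frac{M-N}KI\preceq\mathcal P\preceq\frac MKI,\qquad p_K:=\frac{\operatorname{tr}\mathcal P}r=\frac MK-\frac{Nk}{Kr}\to p .$$

Suppose that $Z_n$ is independent of $g_n$, that $Z_n,Z$ have bounded norms w.h.p., and that $\operatorname{rank}(Z_n-Z)=O(K)$. Then
$$(g_n^*\otimes I)Z_n(g_n\otimes I)\approx K^{-1}\operatorname{Tr}_1Z, \tag{7}$$
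where $\approx$ means that the squared Frobenius error, averaged over $n$, is bounded in probability. To see this, truncate $Z_n$ at a fixed norm. The variance bound for quadratic forms gives mean squared error at most $LK^{-2}\|Z_n\|_F^2=O(1)$ about $K^{-1}\operatorname{Tr}_1Z_n$. Also $\|\operatorname{Tr}_1(Z_n-Z)\|_F\le\sqrt M\|Z_n-Z\|_F=O(K)$.

Block inversion gives $[(\mathcal O^*\mathcal O)^{-1}]_{nn}=J_n^{-1}$, where
$$J_n=(g_n\otimes O_n)^*\Omega_n(g_n\otimes O_n)\approx O_n^*\mathcal PO_n .$$
It also gives $I-\Omega=\sum_n(g_ng_n^*\otimes O_nJ_n^{-1}O_n^*)\Omega_n$. Taking partial traces and using (7), we obtain
$$\frac MKI-\mathcal P=\frac1K\sum_nO_n(O_n^*\mathcal PO_n)^{-1}O_n^*\mathcal P$$
up to an error whose Frobenius norm is bounded in probability.

Multiply by $\mathcal P^{-2}$ and take the trace. For an isometry $O$,
$$(O^*\mathcal PO)^{-1}\preceq O^*\mathcal P^{-1}O,\qquad (O^*\mathcal P^{-1}O)^2\preceq O^*\mathcal P^{-2}O .$$
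The hypothesis on $\sum_nO_nO_n^*$ therefore yields $p_K\operatorname{tr}\mathcal P^{-2}\le\operatorname{tr}\mathcal P^{-1}+o(K)$. By Jensen's inequality,
$$\|p_K\mathcal P^{-1}-I\|_F^2\le r-p_K\operatorname{tr}\mathcal P^{-1}+o(K)\le o(K).$$
This proves the first assertion.

For the second, expand $\operatorname{tr}[\mathcal U(\mathcal O^*\mathcal O)^{-1}\mathcal U^*]$ in blocks. The diagonal blocks give $\sum_n\|g_n\|^2\operatorname{tr}(U_nJ_n^{-1}U_n^*)$, which is the claimed main term. By block inversion, the other blocks give
$$-\sum_n\operatorname{tr}\big[U_nJ_n^{-1}O_n^*(g_n^*\otimes I)Z_n(g_n\otimes I)\big],\qquad Z_n=(\mathcal U_{-n}\mathcal O_{-n}^+)^*.$$
The matrix $Z_n$ differs from $Z=(\mathcal U\mathcal O^+)^*$ by rank at most $k$. By (7), this sum is
$$-p^{-1}\operatorname{tr}\Big[\Big(\sum_nU_nO_n^*\Big)K^{-1}\operatorname{Tr}_1Z\Big]+o(K^2)=o(K^2).\qquad∎$$

### B. Averaging over $F$, $X$ and $S$

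Split $B^+=[B_G^+,B_H^+]$ into $N$ and $K$ columns. Let $E_n$ have $k=K-1$ orthonormal rows spanning $f_n^\perp$. Put $r=T-N-K$ and
$$\Lambda_n=E_nXD_nPD_nX^*E_n^*,\qquad \Psi_n=PD_nX^*E_n^*\Lambda_n^{-1}E_nXD_n,$$
$$O_n=(\Lambda_n^{-1/2}E_nXD_nP)^{\mathsf T},\qquad U_n^j=(\Lambda_n^{-1/2}E_nXD_nB_j^+)^{\mathsf T}\quad(j=G,H).$$
By (5), $\Lambda_n\succeq cI$ on $\mathcal G$. We view $O_n$ as an isometry into the $r$-dimensional range of $P^{\mathsf T}$.

**Lemma 6.** *With all expectations restricted to $\mathcal G$,*
$$\mathbb E\Big\|\frac1N\sum_n\Psi_n-\frac krP\Big\|_F^2=o(K), \tag{8}$$
*and the expectations of the following quantities, divided by $K$, have the indicated limits:*
$$\|B_G^+\|_F^2:\ \frac\nu{\rho\bar\rho\alpha},\qquad \|B_H^+\|_F^2:\ h,\qquad \operatorname{tr}\Lambda_1^{-1}:\ \frac{(\tau-2)^2}{(\alpha-1)(\rho\tau-1)(\bar\rho\tau-1)},$$
$$\|U_1^G\|_F^2:\ \frac{\nu}{(\alpha-1)\rho\bar\rho\alpha},\qquad \|U_1^H\|_F^2:\ \frac1{\alpha-1}\Big(h+\frac{\rho\tau-1}{\bar\rho\tau-1}\Big).$$

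*Proof.* We have $P\Psi_n=\Psi_n$ and $\operatorname{tr}\Psi_n=k$. By exchangeability, (8) therefore follows from
$$\mathbb E\operatorname{tr}(\Psi_1\Psi_2^*)=K/\alpha+o(K). \tag{9}$$

*Step 1: deleting two rows.* Delete the first two rows of $C$ and $F$, and replace $E_1,E_2$ by $I_K$. By Lemma 3(b), the new inverses are bounded on $\mathcal G$. Every matrix in the required traces changes by bounded rank and bounded norm, so the traces change by $O(1)$. We keep the same notation. Now $B$ is independent of $D_1,D_2$. Condition on typical $F,D_1,D_2$.

*Step 2: Gaussian replacement.* We compare $B$ with the model
$$C=\rho FX+\sqrt{\rho\bar\rho}\,\Xi, \tag{10}$$
where $X,\Xi$ have independent $\mathcal{CN}(0,1/K)$ entries. In both models the columns $b_t$ of $B$ are i.i.d. and centered. Their covariances differ by $o(1/K)$ in operator norm, since $\max_n|\|f_n\|-1|\to0$.

For any deterministic $Z$ of bounded norm, $b_t^*Zb_t$ has variance $O(1/K)$ in either model. In the original model, $b_t$ is a bounded linear image of column $t$ of $X$, given column $t$ of $S$. The conditional variance is therefore $O(1/K)$. The conditional mean changes by $O(1/K)$ when one entry of $S$ changes, so its variance is also $O(1/K)$.

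Consider the trace of a fixed product of coordinate projectors and matrices $BDB^*$, with $D\in\{I,D_1,D_2,D_1D_2\}$. Its dependence on $b_t$ is a polynomial in quadratic forms $b_t^*Zb_t$. Each $Z$ is independent of $b_t$, and its norm has bounded moments by (F1). Replacing one column by a Gaussian column thus changes the expected trace by $o(1)$. Replacing all columns changes it by $o(K)$.

In both models, the spectra of $BB^*$, $\Lambda_1$ and $\Lambda_2$ lie in a fixed interval $[c,L]$ w.h.p. In model (10) this follows from (F2) and the triangular estimate, which also bound the moments of the inverses. Uniform polynomial approximation of these inverses now reduces all the required limits to model (10).

*Step 3: proof of (9).* Put $D_i^\circ=D_i-\rho I$, and let $\mathcal B$ be the algebra generated by $X^*X$ and $P$. Each polynomial approximation of $\Psi_i$ is an element of $\mathcal B$ plus a linear combination of words
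$$Z_0D_i^\circ Z_1\cdots D_i^\circ Z_m,\qquad m\ge1,$$
where $Z_l\in\mathcal B$ and the interior $Z_l$ are traceless. This follows by centering and using $D_i^2=D_i$.

The law of $B$ is right-unitarily invariant. The normalized traces of $D_1^\circ$, $D_2^\circ$ and $D_1^\circ D_2^\circ$ tend to zero. Center the remaining factors from $\mathcal B$ and apply (F4). This shows that words with $i=1$ are asymptotically orthogonal to words with $i=2$, and that both are asymptotically orthogonal to $\mathcal B$, in expected normalized trace.

Exactly the same calculation applies if $D_1,D_2$ are conjugated by independent Haar unitaries. It therefore suffices to prove (9) after this conjugation. Then $\Psi_1,\Psi_2$ are independent given $B$. Their conditional means commute with every unitary that fixes the row space of $B$ pointwise. Since $P\Psi_i=\Psi_i$ and $\operatorname{tr}\Psi_i=K$, both means equal $KP/\operatorname{rank}P$. This proves (9).

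*Step 4: the five limits.* We work in model (10), where $N$ and $r$ now denote the dimensions after deletion. Put $Q=I-X^+X$. Given $X$, the matrix $CQ$ is isotropic Gaussian on the range of $Q$ and is independent of $CX^+$. Moreover,
$$B_G^+=(CQ)^+,\qquad B_H^+=X^+-B_G^+CX^+ ,$$
and the last two terms have orthogonal ranges. By (F2),
$$\mathbb E[(B_G^+)^*B_G^+\mid X]\sim\frac{I}{\rho\bar\rho\alpha},\qquad \mathbb E\|X^+\|_F^2\sim\frac K{\tau-1},\qquad \mathbb E\|CX^+\|_F^2\sim N\Big(\rho^2+\frac{\rho\bar\rho}{\tau-1}\Big).$$
These give the first two limits, and also $\mathbb E\|B_G^+CX^+\|_F^2\sim K\big(h-\frac1{\tau-1}\big)$.

Let $V=XD_1Q$, $R_1=XD_1X^*$ and $R_0=X(I-D_1)X^*$. Then
$$\Lambda_1=VPV^*,\qquad (VV^*)^{-1}=R_1^{-1}+R_0^{-1}.$$
By rotational invariance, we may hold $CQ$ fixed and replace $(VV^*)^{-1/2}V$ by $(\Gamma\Gamma^*)^{-1/2}\Gamma$, where $\Gamma$ is an independent $K\times(T-K)$ standard Gaussian matrix. Split $\Gamma=[\Gamma_1,\Gamma_2]$ along the range of $P$ and its complement. These blocks are independent, with $r$ and $N$ columns. Left-unitary invariance and (F2) give
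$$\mathbb E[\Lambda_1^{-1}\mid X]=\Big(1+\frac N{r-K}\Big)(R_1^{-1}+R_0^{-1}), \tag{11}$$
$$\mathbb E\|\Lambda_1^{-1/2}VZ\|_F^2=\frac K{r-K}\,\mathbb E\|Z\|_F^2\qquad\text{for } Z=B_G^+\text{ or }B_G^+CX^+ . \tag{12}$$
For (12), note that $V^*\Lambda_1^{-1}V$ becomes $\Gamma^*(\Gamma_1\Gamma_1^*)^{-1}\Gamma$, and that $\Gamma Z$ involves only $\Gamma_2$. The factor in (11) tends to $(\tau-2)/(\alpha-1)$. The third and fourth limits follow.

Finally, $XD_1B_H^+=XD_1X^+-VB_G^+CX^+$. The expected cross term vanishes by the symmetry $CQ\mapsto-CQ$. Since $XD_1X^+=R_1(R_0+R_1)^{-1}$,
$$\operatorname{tr}\big[(XD_1X^+)^*(R_1^{-1}+R_0^{-1})XD_1X^+\big]=\operatorname{tr}\big[R_0^{-1}-(R_0+R_1)^{-1}\big].$$
By (11) and (12), the fifth limit is
$$\frac1{\alpha-1}\Big[(\tau-2)\Big(\frac1{\bar\rho\tau-1}-\frac1{\tau-1}\Big)+h-\frac1{\tau-1}\Big],$$
which simplifies to the stated value. ∎

### C. Proof of (6)

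The matrix $\dot F$ minimizes $\|(W-G\dot C)P\|_F$ subject to $\dot f_n\perp f_n$, and
$$[\dot G,\dot H]=WB^+-G\dot CB^+.$$
Given $\theta,X,S$, the matrices $WP$ and $WB^+$ are independent. Write $\dot f_n=v_n\Lambda_n^{-1/2}E_n$. The vector formed from the $v_n$ has covariance $\sigma^2(\mathcal O^*\mathcal O)^{-1}/K$, and its image under $\mathcal U^j$ is the vectorization of $G\dot CB_j^+$.

We have $O_nO_n^*=(\Psi_nP)^{\mathsf T}$, $U_n^jO_n^*=(\Psi_nB_j^+)^{\mathsf T}$ and $PB_j^+=0$. Thus (8) supplies the hypothesis of Lemma 5 in probability. Since $G$ is independent of $(F,X,S)$, that lemma gives
$$\operatorname{tr}(\mathcal E_F\mathcal K)=\frac1p\sum_n\operatorname{tr}\Lambda_n^{-1}+o(K^2),$$
$$\operatorname{tr}(\mathcal E_j\mathcal K)=M\|B_j^+\|_F^2+\frac\mu p\sum_n\|U_n^j\|_F^2+o(K^2)\qquad(j=G,H)$$
in probability. All terms are $O(K^2)$ on $\mathcal G$, so we may take expectations. Substituting Lemma 6 gives (6) with the constants (2). ∎

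## Appendix C. Proof of Theorem 1

### A. Upper Bound

*Step 1: a comparison point.* Put $\theta^\circ=\theta+\dot\theta$ and $R=W-\mathcal D\dot\theta$. The directions $(G\Delta,-\Delta F,0)$ lie in $\ker\mathcal D$ and form a complement of $\ker\mathcal N$. Hence $R$ is orthogonal to the whole range of $\mathcal D$.

Conditionally on $\theta,X,S$ in $\mathcal G$, each of
$$\dot G,\quad \dot F,\quad \dot H,\quad \dot C,\quad R,\quad S\odot(G^*R)$$
is centered Gaussian with covariance at most $L\sigma^2I/K$. By (F1), all have operator norm at most $L\sigma$ w.h.p. Work on this event. For small $\sigma$, the point $(\theta^\circ,X)$ satisfies the hypotheses of Lemma 4. Its residual is
$$Y-\Phi(\theta^\circ,X)=R-\dot G\dot C,\qquad \|\dot G\dot C\|_F\le L\sigma^2\sqrt K .$$

*Step 2: the minimizer is close to that point.* Apply Lemma 4 to $(\hat\theta,\hat X)$, obtaining $\Pi$, $\Delta$ and $(\theta'',X'')$. Write $\delta\theta=\theta''-\theta^\circ$, $\delta X=X''-X$, $\delta C=C''-C^\circ$ and $\delta\Phi=\Phi(\theta'',X'')-\Phi(\theta^\circ,X)$. Then
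$$d:=\|\delta\theta\|_F+\|\delta X\|_F\le L\varepsilon,\qquad \varepsilon:=\|\delta\Phi\|_F .$$
Optimality of $(\hat\theta,\hat X)$ gives
$$\varepsilon^2\le2|\langle R,\delta\Phi\rangle|+L\sigma^2\sqrt K\,\varepsilon. \tag{13}$$
Expand exactly:
$$\begin{aligned}\delta\Phi={}&\mathcal D\,\delta\theta+\big[G(S\odot(F\,\delta X))+H\,\delta X\big]\\&+\delta G\,\dot C+(G''-G)\delta C+G\big(S\odot((F''-F)\delta X)\big)+(H''-H)\delta X .\end{aligned}$$
The first term is orthogonal to $R$.

Each product on the second line has one factor of Frobenius norm at most $Ld$ and another of Frobenius norm at most $L(\sigma\sqrt K+d)$. Use $|\langle Z,UV\rangle|\le\|Z\|\|U\|_F\|V\|_F$, with $Z=R$ or $Z=S\odot(G^*R)$. The second line then contributes at most $L\sigma(\sigma\sqrt K+d)d$.

The bracket contributes $\langle\Gamma,\delta X\rangle$, where $\Gamma=F^*(S\odot(G^*R))+H^*R$. The entries of $\Gamma$ are conditionally centered Gaussian with variance at most $L\sigma^2/K$. Every nonzero entry of $\delta X$ has modulus between $1/\sqrt K$ and $2/\sqrt K$. For any $\eta>0$, therefore,
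$$|\langle\Gamma,\delta X\rangle|\le\eta d^2+\omega,\qquad \omega=\frac2{\sqrt K}\sum_{k,t}|\Gamma_{kt}|\,1\{|\Gamma_{kt}|>\eta/\sqrt K\}.$$
For fixed $\eta$, Gaussian tails give $\mathbb E[1_{\mathcal G}\omega]\le L\sigma^4K$.

Choose $\eta$ and then $\sigma_0$ small enough to absorb the terms in $d^2$ into the left side of (13). We obtain
$$d^2\le L(\sigma^4K+\omega). \tag{14}$$

*Step 3: the pilots resolve the labels.* Call a row of $\hat X$ good if, after applying $\Pi$, it differs from its true row in at most $T/10$ positions. The number $b$ of other rows is at most $Ld^2$. W.h.p., any two distinct vectors of the form $\jmath^lx_k$ differ in at least $0.7T$ positions.

By the randomization in Section IV, the pilot positions may be treated as a uniformly random subset independent of $(X,\hat X)$. Apply Hoeffding's inequality for sampling without replacement to all $4K^2$ comparisons of a rotated row of $\hat X$ with a row of $X$. Except with probability $8K^2e^{-cT_p}=o(1)$, every mismatch fraction on the pilots is within $0.05$ of its overall value.

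A good row therefore passes the pilot test under its correct label and phase, and under no other. The relabeling $\Pi$ passes at least $K-b$ rows, so $\hat\Pi$ does too. At least $K-2b$ of those rows are good. Hence $\|\hat\Pi-\Pi\|_F^2\le8b$, and replacing $\Pi$ by $\hat\Pi$ changes the estimates by at most $Ld$ in Frobenius norm.

*Step 4: conclusion.* On the events used above, the aligned channel error differs from $\dot\theta$ by at most $Ld$, and the data error is at most $Ld$. Their complement has probability $o(1)$. It contributes $o(K)$ to the expected squared errors, because $\Theta$ is bounded in Frobenius norm by $L\sqrt K$ and the priors are sub-Gaussian.

By (6), (14) and Minkowski's inequality, the expected loss for block $j$ is at most
$$\Big(\sigma\sqrt{c_jn_j/K}+L\sigma^2\sqrt K\Big)^2+o(K).$$
The expected squared data error is at most $L\sigma^4K+o(K)$. Returning to the original units proves all four upper bounds.

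### B. Lower Bound

Reveal $X$ and the side information $\theta_0=\theta+\epsilon Z$, where $Z$ has independent $\mathcal{CN}(0,1/K)$ entries and $\epsilon=\sigma^{2/3}$. Call $(Y,S,X,\theta_0)$ the data. The posterior score with respect to $\bar\theta$ is
$$s=s_0+\frac K\epsilon Z+\frac K{\sigma^2}\mathcal D^*W,$$
where the prior score satisfies $\mathbb E\|s_0\|^2\le LK^3$. Integration by parts gives $\mathbb E[(\theta-a)s^*\mid\text{data}]=-I$ for every data-measurable $a$.

The loss of any estimator of block $j$ has the form $\|\mathcal T(\theta-a)\|^2$. Here $\mathcal T\preceq\mathcal E_j$ is a data-measurable orthogonal projector with $\operatorname{rank}(\mathcal E_j-\mathcal T)\le N$. For $G$ and $F$, it removes the $N$ directions fitted by $\Delta$. For any bounded data-measurable Hermitian $\mathcal R$, expanding $\|\mathcal T(\theta-a+\mathcal Rs)\|^2\ge0$ gives
$$\mathbb E[\text{loss}]\ge2\,\mathbb E\operatorname{tr}(\mathcal T\mathcal R)-\mathbb E\|\mathcal E_j\mathcal Rs\|^2. \tag{15}$$

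Let $\mathcal J_0$ be $\mathcal J$ evaluated at $\theta_0$. Put $\mathcal K_0=\mathcal J_0^{-1}$ if $\mathcal J_0\succeq c'I$, and $\mathcal K_0=0$ otherwise, where $c'$ is a small constant. Take $\mathcal R=\sigma^2\mathcal K_0/K$. Since $W$ is independent of $(\theta,\theta_0,X,S)$,
$$\mathbb E\|\mathcal E_j\mathcal Rs\|^2\le\frac{\sigma^2}K\,\mathbb E\operatorname{tr}(\mathcal E_j\mathcal K_0\mathcal D^*\mathcal D\mathcal K_0)+\frac{L\sigma^4K}{\epsilon^2}.$$

By (F1), the blocks of $Z$ and the matrix $S\odot(Z_FX)$ have bounded norms w.h.p. On this event and $\mathcal G$, we have $\|\mathcal J_0-\mathcal J\|\le L\epsilon$. Hence $\|\mathcal K_0-\mathcal J^{-1}\|\le L\epsilon$ for small $\sigma$. The complementary event is negligible because $\|\mathcal K_0\|$ is bounded and $\|\mathcal D\|$ has bounded moments.

Use $\mathcal J^{-1}\mathcal D^*\mathcal D\mathcal J^{-1}\preceq\mathcal J^{-1}$, $\mathcal J^{-1}\succeq\mathcal K$ and (6) in (15). This gives
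$$\mathbb E[\text{loss}]\ge\frac{\sigma^2n_j}K\Big(c_j-L\epsilon-\frac{L\sigma^2}{\epsilon^2}-o(1)\Big).$$
Substituting $\epsilon=\sigma^{2/3}$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Fix $n$ and condition on $X,S,F_{-n},g_n$. We construct, w.h.p., a subspace $\mathcal V\subset\mathbb C^K$ of dimension $m\ge cK$ and a linear map $w$ of bounded norm such that
$$vXD_n=w(v)B_{-n}\qquad(v\in\mathcal V). \tag{16}$$
At least one of three cases applies.

- If $\rho\tau<1$, take $\mathcal V=\{v:vXD_n=0\}$ and $w=0$.
- If $\bar\rho\tau<1$, take $\mathcal V=\{v:vX(I-D_n)=0\}$ and $w(v)=(0,v)$.
- If $\tau<\nu+2$, first reveal additional columns, if necessary, so that $\nu+1<\tau<\nu+2$. This cannot increase the optimal error. Let $\mathcal V$ consist of the $v$ for which $vXD_n$ lies in the row space of $B_{-n}$. By Lemma 3(a), this imposes at most $T-N-K+1$ conditions, and $w(v)=vXD_nB_{-n}^+$ has bounded norm.

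Also $\|g_n\|\le L$ w.h.p. By (16), the shift
$$(f_n,A_{-n})\longmapsto(f_n+v,\ A_{-n}-g_nw(v))$$
leaves $Y$ unchanged for every $v\in\mathcal V$.

Let $v_1,\dots,v_m$ be an orthonormal basis of $\mathcal V$. Let $s_i$ be the complex score of the prior along the shift for $v_i$. These shifts have bounded norm, so $\mathbb E|s_i|^2\le LK$.

For any estimator, let $\mathcal T$ project onto $\hat f_n^\perp$. It is invariant under the shifts. Integration by parts and the Cauchy–Schwarz inequality give
$$m-1\le\mathbb E\sum_i\|v_i\mathcal T\|^2=\Big|\mathbb E\sum_i(f_n\mathcal Tv_i^*)\,\bar s_i\Big|\le\big(\mathbb E\|f_n\mathcal T\|^2\big)^{1/2}(LKm)^{1/2}.$$
Thus $\mathbb E\operatorname{dist}(f_n,\mathbb C\hat f_n)^2\ge c$, uniformly in $n$ and $\sigma$. Summing over $n$ proves the theorem. ∎
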